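\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sch}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{ON THE CENTRAL LIMIT THEOREM FOR QUADRUPLEWISE INDEPENDENT RANDOM
VARIABLES BUILT ON HYPERGRAPHS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The central limit theorem can fail for triplewise independent and identically
distributed random variables with finite variance. This happens even if the
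summands sit on the edges of a graph, each being computed from independent
variables at its two endpoints and from private randomness. We show that
quadruplewise independence rules out such counterexamples, on hypergraphs as
well as on graphs, in each of three cases: if the vertex variables are
identically distributed and all summands are computed by the same rule; if the
edge size $d$ and the maximal degree $\Delta$ of the first $n$ edges satisfy
$d^6\Delta=o(n)$; or if the vertex variables take boundedly many values and
$d\le c(\log n)^{2/3}(\log\log n)^{-1/3}$. The exponent $2/3$ is sharp. Indeed,
for every $K\ge4$ and every non-degenerate marginal distribution with finite
variance, we construct a $K$-tuplewise independent sequence which violates the
central limit theorem, with fair bits at the vertices and edges of size
$O((\log n)^{k/(k+1)})$, where $k=\lfloor\log_2K\rfloor$.
\end{abstract}

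\section{Introduction}
\label{sc:Intr}

Let $X_1,X_2,\ldots$ be identically distributed random variables with mean $\mu$
and variance $\sigma^2\in(0,\infty)$, and put
\begin{equation}
\label{eq:Sn}
 S_n:=\frac{1}{\sigma\sqrt n}\sum_{i=1}^n(X_i-\mu)\,.
\end{equation}
Under mutual independence, the Lindeberg--L\'evy theorem says that $S_n$ tends in
law to a standard normal random variable $Z$. This conclusion is lost if
independence is only required of subfamilies of a fixed size.

\begin{definition}
A family of random variables is \emph{$K$-tuplewise independent} if each of its
subfamilies with at most $K$ members is mutually independent. For $K=3$ and
$K=4$, we speak of \emph{triplewise} and \emph{quadruplewise} independence.
\end{definition}

Counterexamples for arbitrary $K$, with symmetric marginal distributions, are due
to Pruss \cite{Pr} and, in the stationary setting, to Bradley and Pruss \cite{BP}
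and Weakley \cite{We}. Building on Avanzi et al.\ \cite{CE2}, Boglioni Beaulieu
et al.\ \cite{CE3} found a much simpler scheme. The vertices of a graph receive
independent, uniformly distributed colours, and the summand on an edge is drawn
from one of two distributions, according to whether the colours of its endpoints
agree. If the girth exceeds $K$, the summands are $K$-tuplewise independent.
Complete bipartite graphs give a counterexample for $K=3$, whose limit involves a
variance-gamma law (see also \cite{PB}). Rai\v c \cite{Ra} showed that it works
for every non-degenerate marginal distribution with finite variance, and pointed
out that suitable graphs of larger girth would do the same for larger $K$.

A heuristic argument in Section~5 of \cite{CE3} suggests that there are no such
graphs. This is in fact a consequence of Theorem~1.3 of Bhattacharya, Diaconis and
Mukherjee \cite{BDM}: with a fixed number of colours, the number of monochromatic
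edges in a graph with $n$ edges is asymptotically normal if the graph has $o(n^2)$
cycles of length four. One is left to ask whether the obstruction belongs to this
particular rule, or to every construction in which each summand is computed from
a few independent variables. We consider the following general form of the scheme.

\begin{definition}
Let the \emph{vertex variables} $M_v$, $v\in\mathcal V$, and the \emph{private
variables} $N_1,N_2,\ldots$ be mutually independent, with values in arbitrary
measurable spaces. Let $e_1,e_2,\ldots$ be finite, non-random and not necessarily
distinct subsets of $\mathcal V$, called \emph{edges}. Random variables
$X_1,X_2,\ldots$ are \emph{carried} by these edges if each $X_i$ is a measurable
function of $N_i$ and $M_v$, $v\in e_i$. The function may depend on $i$.
\end{definition}

Some restriction is necessary, because a single vertex variable can encode an
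entire sequence. Our main result shows that any one of three restrictions
suffices. All logarithms are to base $2$.

\begin{theorem}
\label{th:CLT}
Let $X_1,X_2,\ldots$ be quadruplewise independent and identically distributed,
with finite non-zero variance, and carried by $e_1,e_2,\ldots$ Let $d_n\ge1$ and
$\Delta_n\ge1$ be such that each of $e_1,\ldots,e_n$ has at most $d_n$ vertices
and each vertex lies in at most $\Delta_n$ of them. Then $S_n$ converges in law to
$Z$ under each of the following conditions.
\begin{itemize}
\item[(a)] The $M_v$ are identically distributed, so are the $N_i$, and there are
a number $d\ge1$ and a function $h$ such that
$X_i=h(M_{v(i,1)},\ldots,M_{v(i,d)},N_i)$ for all $i$, where
$v(i,1),\ldots,v(i,d)$ are distinct and form $e_i$.
\item[(b)] $d_n^6\Delta_n=o(n)$.
\item[(c)] For some $\ell\ge2$, each $M_v$ takes at most $\ell$ values, and for
all large $n$,
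\[
 d_n\le\frac{(\log n)^{2/3}}{44\,(\log\ell\cdot\log\log n)^{1/3}}\,.
\]
\end{itemize}
\end{theorem}

The proof is completed at the end of Section~\ref{sc:Hub}. For summands with a
finite fourth moment, it gives an error bound in each case. The triplewise
independent counterexample of \cite{CE3,Ra} satisfies all three conditions at
once, so four is exactly the order of independence needed. Notice that (a) and (c)
place no restriction on the degrees.

Two groups of known results are close to Theorem~\ref{th:CLT}. Limit theorems for
dependency graphs, such as Janson's \cite{Ja}, require degrees $o(\sqrt n)$ in our
setting, as they must in view of the complete bipartite graph. For edges of
bounded size, (b) allows all degrees $o(n)$. De Jong's theorem \cite{dJ,DP}
derives normality from the fourth moment of the sum, but concerns a Hoeffding
component of one fixed order without influential variables. Our summands may have
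components of all orders. In that situation the fourth moment of the sum does not
decide normality in general \cite{BFY}, and the positive results in \cite{BKS,MM}
use special structure, such as parity or positivity of coefficients.

The bound in (c) is nearly the best possible, as our second result shows.

\begin{theorem}
\label{th:CE}
Let $K\ge4$ and $k:=\lfloor\log K\rfloor$. For every real-valued random variable
$W$ with finite non-zero variance, there is a $K$-tuplewise independent sequence
$X_1,X_2,\ldots$ of copies of $W$ with the following properties.
\begin{itemize}
\item It is carried by edges with $|e_i|\le C_K(\log(i+1))^{k/(k+1)}$, where $C_K$
depends only on $K$, and the vertex variables are fair bits.
\item A subsequence of $S_1,S_2,\ldots$ converges in law to a distribution which
is not normal.
\end{itemize}
\end{theorem}

We prove this in Section~\ref{sc:CE}. Thus, with bits at the vertices and for
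every admissible marginal distribution, the edge size needed for a counterexample
jumps from at most $2$ for $K=3$ to $(\log n)^{2/3+o(1)}$ for $4\le K\le7$. A
factor of order $(\log\log n)^{1/3}$ separates the two bounds. For $K\ge8$, we only
locate the exponent between $2/3$ and $k/(k+1)$. Unlike in \cite{Ra}, convergence
of the whole sequence $S_n$ is not claimed.

\section{Bound in normal approximation}
\label{sc:Stein}

For $C\subseteq\mathcal V$, let $\E_C$ denote the conditional expectation given
$M_v$, $v\in C$. Write $\dist(S,Z)$ for the Wasserstein distance, that is, the
supremum of $|\E\varphi(S)-\E\varphi(Z)|$ over all $1$-Lipschitz functions
$\varphi$. All three parts of Theorem~\ref{th:CLT} rest on the following bound, in
which the private variables are counted among the vertex variables.

\begin{theorem}
\label{th:Bound}
Let $\mathcal V$ be finite, $H\subseteq\mathcal V$ and $d\ge1$. Let
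$Y_1,\ldots,Y_n$ be quadruplewise independent, where $Y_i$ is a function of $M_v$,
$v\in e_i$, and $|e_i|\le d$. Suppose that $\E Y_i=0$, $\E Y_i^2=\sigma_i^2$,
$\E Y_i^4\le\beta\sigma_i^4$ and $\sum_i\sigma_i^2=1$. Let $\rho$ be such that
\[
 \sigma_i^2\le\rho\quad\text{for all }i\,,\qquad
 \rho_v:=\sum_{i:\,v\in e_i}\sigma_i^2\le\rho\quad\text{for all }v\notin H\,.
\]
Then $S:=\sum_iY_i$ satisfies
\[
 \dist(S,Z)\le17\sqrt\beta\,d^{3/2}\rho^{1/4}+3\gamma\,,\qquad
 \text{where }\gamma:=\sum_i\|\E_HY_i\|_2\,.
\]
\end{theorem}

The proof uses Stein's method, following Chatterjee's idea \cite{Ch1,Ch2} that
normality is governed by the operator norm of a Hessian. However, differences and
conditional expectations of the $Y_i$ need not be quadruplewise independent. We
therefore work with a matrix of plain subsums of the $Y_i$, and remove the
conditional expectations by the next lemma. It is a special case of the
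non-commutative Stein inequality of Pisier and Xu \cite{PX}, and we include the
short proof. For a random matrix $A$, let
\[
 \Sch A:=\bigl(\E\tr\bigl[(AA^\top)^2\bigr]\bigr)^{1/4}\,.
\]
This is the $L^4$ norm of the Schatten $4$-norm, which dominates the operator norm.

\begin{lemma}
\label{lm:Mat}
Let $\F_1\subseteq\cdots\subseteq\F_m$ be $\sigma$-algebras. If $A$ has columns
$x_1,\ldots,x_m$ in $L^4$ and $A'$ has columns $\E(x_v\mid\F_v)$, then
$\Sch{A'}\le\sqrt2\,\Sch A$.
\end{lemma}

\begin{proof}
Put $P_v:=x_vx_v^\top$, $Q_v:=\E(P_v\mid\F_v)$, $P:=\sum_vP_v=AA^\top$ and
$Q:=\sum_vQ_v$. All these matrices are positive semidefinite, so
\begin{align*}
 \E\tr Q^2&\le2\sum_{u\le v}\E\tr(Q_uQ_v)=2\sum_{u\le v}\E\tr(Q_uP_v)\\
 &\le2\,\E\tr(QP)\le2\,(\E\tr Q^2)^{1/2}(\E\tr P^2)^{1/2}\,.
\end{align*}
By Jensen's inequality, $Q-A'A'^\top$ is positive semidefinite. Hence
$\Sch{A'}^4\le\E\tr Q^2\le4\Sch A^4$.
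\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:Bound}]
Put $\theta:=d^{3/2}\rho^{1/4}$ and $\kappa:=\sqrt{3\beta}$, noting that
$\beta\ge1$. Since $\dist(S,Z)\le2$, we may assume that $\theta\le1$ and
$\gamma\le1$. Then $d^2\sqrt\rho\le\theta$. By quadruplewise independence, a
product of four of the $Y_i$ has zero mean unless it is of the form $Y_i^2Y_j^2$,
possibly with $i=j$, and
\begin{equation}
\label{eq:Four}
 0\le\E(Y_i^2Y_j^2)\le\beta\sigma_i^2\sigma_j^2\,.
\end{equation}

Number the vertices outside $H$ as $1,\ldots,m$, and put $e_i':=e_i\setminus H$.
For $0\le v\le m$, let $\F_v$ be generated by the variables at the vertices of
$H\cup\{1,\ldots,v\}$. Define $m\times m$ matrices $A,B$ and vectors $a,b$ by
\begin{gather*}
 A_{uv}:=\sum_{i:\,u,v\in e_i'}Y_i\,,\qquad
 B_{uv}:=\E(A_{uv}\mid\F_v)-\E(A_{uv}\mid\F_{v-1})\,,\\
 a_v:=A_{vv}\,,\qquad b_v:=B_{vv}\,,
\end{gather*}
and let $T:=\sum_va_vb_v$. As $S-a_v$ does not depend on $M_v$, we have
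$b_v=\E(S\mid\F_v)-\E(S\mid\F_{v-1})$, and so $S=\E_HS+\sum_vb_v$. Moreover, $b_v$
has zero conditional mean given all vertex variables other than $M_v$. Using
\eqref{eq:Four}, we find that
\begin{equation}
\label{eq:ab}
 \|a_v\|_4^2\le\kappa\rho_v\,,\quad\|b_v\|_4\le2\|a_v\|_4\,,\quad
 \|b_v\|_2^2\le\rho_v\,,\quad\sum_v\rho_v\le d\,.
\end{equation}

For a $1$-Lipschitz function $\varphi$, the Stein equation
$f'(x)-xf(x)=\varphi(x)-\E\varphi(Z)$ has a solution such that $|f|\le2$,
$|f'|\le1$ and $f'$ is $2$-Lipschitz: see Lemma~2.4 in \cite{CGS}. Since
$\E[b_vf(S-a_v)]=0$, Taylor's formula gives
$|\E[b_vf(S)]-\E[a_vb_vf'(S)]|\le\E(|b_v|a_v^2)$. By \eqref{eq:ab}, these errors
add up to at most $\kappa d\sqrt\rho\le\kappa\theta$. Therefore,
\begin{equation}
\label{eq:Stein}
 \dist(S,Z)\le2\gamma+\kappa\theta+\E|\E_HT-1|+\|T-\E_HT\|_2\,.
\end{equation}

To estimate the third term, write $i\sim j$ if $i=j$ or
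$e_i'\cap e_j'\ne\emptyset$. In all other cases, $Y_i$ and $Y_j$ are conditionally
independent given $\F_0$. Hence
\[
 \E_HT=\sum_v\E_H(b_vS)=\Var(S\mid\F_0)
 =\E_H\sum_{i\sim j}Y_iY_j-\sum_{i\sim j}(\E_HY_i)(\E_HY_j)\,.
\]
The last sum has $L^1$ norm at most $\gamma^2$. The variables $Y_i^2$ and $Y_iY_j$,
$i<j$, are uncorrelated, so $\sum_{i\sim j}Y_iY_j$ has mean $1$ and variance at
most $\beta\rho+2d\rho\le\kappa^2d\rho$. It follows that
\begin{equation}
\label{eq:Mean}
 \E|\E_HT-1|\le\kappa\theta+\gamma\,.
\end{equation}

For the fourth term, observe that $a_v-A_{uv}$ does not depend on $M_u$. Since the
vertex variables are independent, neither does $b_v-B_{uv}$, nor
$T_u:=\sum_v(a_v-A_{uv})(b_v-B_{uv})$. Thus $T$ and $T-T_u$ have the same $u$-th
martingale difference, which yields the Efron--Stein inequality
$\|T-\E_HT\|_2^2\le\sum_u\E(T-T_u)^2$. Now
\[
 T-T_u=(Ba)_u+(Ab)_u-(BA^\top)_{uu}\,.
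\]
By \eqref{eq:ab}, the Euclidean lengths of $a$ and $b$ have $L^4$ norms at most
$\sqrt{\kappa d}$ and $2\sqrt{\kappa d}$. The Hilbert--Schmidt norm of $BA^\top$ is
at most the product of the Schatten $4$-norms of the factors. H\"older's inequality
then gives
\[
 \|T-\E_HT\|_2\le\sqrt{\kappa d}\,\Sch B+2\sqrt{\kappa d}\,\Sch A+\Sch A\,\Sch B\,.
\]
Applying Lemma~\ref{lm:Mat} twice, we obtain $\Sch B\le2\sqrt2\,\Sch A$. Finally,
\[
 \Sch A^4=\sum_{i_1,\ldots,i_4}\E(Y_{i_1}Y_{i_2}Y_{i_3}Y_{i_4})\,
 |e'_{i_1}\cap e'_{i_2}|\,|e'_{i_2}\cap e'_{i_3}|\,
 |e'_{i_3}\cap e'_{i_4}|\,|e'_{i_4}\cap e'_{i_1}|\,.
\]
The indices can be paired in three ways. If the pairs take values $i$ and $j$, the
product of cardinalities is at most $d^3|e_i'\cap e_j'|$. By \eqref{eq:Four},
\[
 \Sch A^4\le3\beta d^3\sum_{i,j}\sigma_i^2\sigma_j^2\,|e_i'\cap e_j'|
 =\kappa^2d^3\sum_{v=1}^m\rho_v^2\le\kappa^2d^4\rho\,.
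\]
Consequently, $\|T-\E_HT\|_2\le(4\sqrt2+2)\kappa\theta$. Inserting this and
\eqref{eq:Mean} into \eqref{eq:Stein} completes the proof, because
$(4\sqrt2+4)\sqrt3<17$.
\end{proof}

\section{Treatment of hubs}
\label{sc:Hub}

Until the proof of Theorem~\ref{th:CLT}, let $X_1,\ldots,X_n$ be quadruplewise
independent, with $\E X_i=0$, $\E X_i^2=1$ and $\E X_i^4\le\beta$, and carried by
edges with at most $d$ vertices, where $d\ge1$. They need not be identically
distributed. Put $S_n:=n^{-1/2}\sum_iX_i$.

Given $\rho\in[1/n,1]$, call a vertex a \emph{hub} if it lies in more than $\rho n$
of the edges, and let $H$ be the set of hubs. Then $|H|\le d/\rho$. Regard each
$N_i$ as the variable at a new vertex, so that the edges have at most $2d$
vertices. Theorem~\ref{th:Bound} gives
\begin{equation}
\label{eq:Hub}
 \dist(S_n,Z)\le49\sqrt\beta\,d^{3/2}\rho^{1/4}+3\gamma\,,\qquad
 \gamma=\frac1{\sqrt n}\sum_{i=1}^n\|\E_HX_i\|_2\,.
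\end{equation}
It remains to estimate $\gamma$. We begin with the case of a common rule.

\begin{corollary}
\label{co:Ker}
Under condition (a) of Theorem~\ref{th:CLT},
$\dist(S_n,Z)\le C_d\sqrt\beta\,n^{-1/(8d+2)}$, where $C_d$ depends only on $d$.
\end{corollary}

\begin{proof}
For $P\subseteq\{1,\ldots,d\}$, let $h_P$ be the conditional expectation of $h$
given its arguments in the positions $P$. Say that two indices have the same
\emph{type} if their edges contain the same hubs in the same positions. There are
at most $(|H|+1)^d$ types. If the hubs of $e_i$ occupy the positions $P$, then
$\|\E_HX_i\|_2=\|h_P\|_2$.

Suppose that more than $d^d$ indices have one type, with hub positions $P$. Mark
the vertices independently and uniformly with numbers from $\{1,\ldots,d\}$. For
each $i$, with probability $d^{-d}$, the vertex $v(i,p)$ has mark $p$ for all $p$.
Hence some marking has this property for two indices $i\ne j$ of the given type.
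Every vertex of $e_i\cap e_j$ then occupies the same position in both edges, and
these positions form a set $Q\supseteq P$. Given the variables on $e_i\cap e_j$,
the summands $X_i$ and $X_j$ are independent and have the same mean. Therefore,
\[
 0=\E(X_iX_j)=\|h_Q\|_2^2\ge\|h_P\|_2^2\,.
\]
Thus $\E_HX_i\ne0$ for at most $d^d(|H|+1)^d$ indices, so that
$\gamma\le(2d^2/\rho)^dn^{-1/2}$. Now take $\rho=n^{-2/(4d+1)}$ in \eqref{eq:Hub}.
\end{proof}

If the rule varies with $i$, every summand may be slightly correlated with the same
function $\psi$ of the hubs. For $\|\psi\|_2=1$, Bessel's inequality only gives
$\sum_i|\E(X_i\psi)|\le\sqrt n$. The following improvement is the source of the
exponent $2/3$. Its proof is postponed to Section~\ref{sc:Cor}.

\begin{proposition}
\label{pr:Cor}
Suppose that each $M_v$ takes at most $\ell\ge2$ values. Let $L$ satisfy
\[
 L\ge d\log(8d\ell)\qquad\text{and}\qquad
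 \log n>35\bigl(L+d\sqrt{L\log\ell}\bigr)\,.
\]
Then, for each finite $C_0\subseteq\mathcal V$ and each function $\psi$ of $M_v$,
$v\in C_0$, with $\|\psi\|_2=1$,
\[
 \sum_{i:\,C_0\subseteq e_i}|\E(X_i\psi)|\le2^{-L}\sqrt n\,.
\]
\end{proposition}

\begin{corollary}
\label{co:Fin}
If each $M_v$ takes at most $\ell\ge2$ values, then
\[
 \dist(S_n,Z)\le52\sqrt{\beta\ell}\;d^{3/2}\,2^{-\Lambda/8}\,,\qquad
 \Lambda:=\min\Bigl\{\frac{\log n}{71d}\,,\,
 \frac{(\log n)^2}{71^2d^3\log\ell}\Bigr\}\,.
\]
\end{corollary}

\begin{proof}
If $\Lambda<4\log(8d\ell)$, the bound exceeds $2$ and is trivial. Otherwise,
Proposition~\ref{pr:Cor} applies with $L:=d\Lambda$. Take
$\rho:=2^{-\Lambda/2}\ge1/n$. For each hub $v$, choose an orthonormal basis of the
functions of $M_v$ which contains the constant $1$. The products $\psi$ of these
functions form an orthonormal basis of the functions of the hub variables, so
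$\|\E_HX_i\|_2\le\sum_\psi|\E(X_i\psi)|$. If $C_0$ is the set of vertices at which
$\psi$ has a non-constant factor, then $\E(X_i\psi)=0$ unless $C_0\subseteq e_i$.
The number of products with $|C_0|\le d$ is at most
\[
 \bigl(1+(\ell-1)|H|\bigr)^d\le(\ell d/\rho)^d\le2^{3L/4}\,.
\]
Hence $\gamma\le2^{-L/4}\le2^{-\Lambda/8}$, and \eqref{eq:Hub} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:CLT}]
First let the summands be bounded. We may take $\mu=0$ and $\sigma=1$. Case (a)
follows from Corollary~\ref{co:Ker}. In case (b), use \eqref{eq:Hub} with
$\rho=\Delta_n/n$, so that there are no hubs and $\gamma=0$. In case (c), apply
Corollary~\ref{co:Fin} with $d$ equal to the integer part of the assumed bound on
$d_n$. Since $44^3>16\cdot71^2$, we have $\Lambda\ge16\log\log n$ and
$d^{3/2}\le\log n$ for large $n$. Hence $\dist(S_n,Z)=O(1/\log n)$.

In general, let $X_i':=\max\{-\tau,\min\{X_i,\tau\}\}$. For large $\tau$, these
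variables have variance $\sigma'^2>0$ and satisfy the same assumptions, so their
standardized sums $S_n'$ converge in law to $Z$. By pairwise independence,
$\|\sigma S_n-\sigma'S_n'\|_2^2=\Var(X_1-X_1')$ for all $n$. As $\tau\to\infty$,
this tends to zero and $\sigma'\to\sigma$, which proves the result.
\end{proof}

\section{Construction of counterexample}
\label{sc:CE}

We shall spread one non-normal random variable over the leaves of a tree. Fix
$K\ge4$ and $k=\lfloor\log K\rfloor$. The first ingredient is a standard fact on
quadrature.

\begin{lemma}
\label{lm:Quad}
There are $b\ge1$ and $g\colon\{0,1\}^b\to\mathbb R$ such that $g$, evaluated at
independent fair bits, has the same first $K$ moments as $Z$.
\end{lemma}

\begin{proof}
Gauss--Hermite quadrature provides distinct points $x_1,\ldots,x_K$ and positive
probabilities $p_1,\ldots,p_K$ with $\sum_jp_jx_j^r=\E Z^r$ for $r=1,\ldots,K$. The
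Jacobian matrix $(rp_jx_j^{r-1})_{r,j}$ of these equations with respect to the
points is non-singular. By the implicit function theorem, they remain solvable when
the probabilities are replaced by nearby dyadic rationals with sum $1$.
\end{proof}

Let $t\ge2$ be an integer and $q:=2^t$. Consider the tree whose \emph{nodes} are
the words of length at most $t^k$ over an alphabet of $q$ letters. The \emph{depth}
of a node is its length, and the root is the empty word $o$. The number of leaves
is $n_t:=2^{t^{k+1}}$. Say that a leaf \emph{sees} the root and all children of its
proper ancestors. A leaf sees more than $2^t$ nodes, but they can all be served by
few bits.

\begin{lemma}
\label{lm:Code}
There is a $K$-tuplewise independent family of fair bits $\xi_c$, indexed by the
nodes, which are functions of finitely many mutually independent fair bits, such
that the $\xi_c$ seen by any one leaf depend on only $O_K(t^k)$ of the latter.
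\end{lemma}

\begin{proof}
Define $s_0:=1$ and, for $r=1,\ldots,k$,
\[
 p_r:=Ks_{r-1}\,,\qquad s_r:=Kt(k+p_r)\,.
\]
Then $s_0\le s_1\le\cdots\le s_k=O_K(t^k)$. Attach a path of $s_k$ further points
above the root, at depths $-1,\ldots,-s_k$. They count as ancestors, but not as
nodes. The \emph{$r$-window} of a node is the set of its $s_r$ nearest proper
ancestors.

For $r\ge1$, the \emph{$r$-label} of a node consists of its depth and its last
$p_r$ letters (all letters, if there are fewer). There are at most
$(t^k+1)q^{p_r}\le q^{k+p_r}$ labels. To each label of depth $j$, assign a subset
of $\{j-s_r,\ldots,j-1\}$, in such a way that the sets of any $1$ to $K$ distinct
labels have non-empty symmetric difference. This can be done greedily, as in the
Gilbert--Varshamov bound: at each step, at most $q^{(k+p_r)(K-1)}<2^{s_r}$ subsets
are forbidden. Let $\phi_r(c)$ be the set assigned to the $r$-label of $c$. For $c$
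of depth $j$, also put $\phi_0(c):=\{j-1\}$.

Take independent fair bits $\eta_{u,r}$, where $u$ runs over the extended tree and
$0\le r\le k$. Let $\xi_c$ be the sum modulo $2$ of all $\eta_{u,r}$ such that $u$
is an ancestor of $c$ with depth in $\phi_r(c)$. The nodes seen by a leaf only use
bits at proper ancestors of that leaf, and there are $(k+1)(t^k+s_k)$ such bits.

It remains to show that any $K$ or fewer of the forms $\xi_c$ are linearly
independent modulo $2$. Suppose that the forms indexed by a non-empty set
$\mathcal C$ of at most $K$ nodes add up to zero. Join two members of $\mathcal C$
if their $r$-windows meet, and call the connected components \emph{$r$-clusters}.
Different $r$-clusters use different bits $\eta_{u,r}$, so these bits must cancel
within each $r$-cluster. We claim that each $r$-cluster has at least $2^{r+1}$
members. For $r=k$, this contradicts $K<2^{k+1}$.

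The claim holds for $r=0$, as each node uses exactly one bit $\eta_{u,0}$. For
$r\ge1$, an $r$-cluster is a union of $(r-1)$-clusters, and it suffices to show
that it cannot be a single one. If it were, the $(r-1)$-windows of its members
would form a subtree with at most $Ks_{r-1}=p_r$ points. The top of that subtree
would be a common ancestor within distance $p_r$ of every member, so the members
would have distinct $r$-labels. Some depth would then belong to an odd number of
their sets $\phi_r(c)$, and the bits $\eta_{u,r}$ at that depth could not cancel.
\end{proof}

To obtain the prescribed marginal distribution, we use the mixture representation
of Rai\v c \cite{Ra} with equal weights: if $W$ has finite non-zero variance, its
distribution is the average of the distributions of two random variables $U$ and
$V$ with finite variances and $\E U\ne\E V$.

\begin{proof}[Proof of Theorem~\ref{th:CE}]
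We may assume that $\E W=0$ and $\E W^2=1$. Take $b$ independent copies of the
family in Lemma~\ref{lm:Code}. The underlying independent bits will be the vertex
variables. Applying $g$ at each node, we obtain $K$-tuplewise independent
variables $G_c$, whose mixed moments up to order $K$ are those of independent
standard normal variables. Put $\Gamma_o:=G_o$ and, for a child $c$ of a node $u$,
\[
 \Gamma_c:=\frac{\Gamma_u}{\sqrt q}+G_c-\frac1q\sum_{c'\text{ child of }u}G_{c'}\,.
\]
This is a $q$-ary form of L\'evy's construction of Brownian motion; compare also
the sparse orthogonal matrices in \cite{CS}. For a leaf $i$, the variable
$\Gamma_i$ only involves the nodes seen by $i$. Since $q\ge4$, induction gives
$|\Gamma_c|\le4\max|g|=:1/\alpha$. Summing over the children level by level, we get
\begin{equation}
\label{eq:Root}
 \frac1{\sqrt{n_t}}\sum_{i\text{ leaf}}\Gamma_i=G_o\,.
\end{equation}
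If the $G_c$ were independent and standard normal, the same would be true of the
$\Gamma_c$ at any fixed depth. Indeed, by induction, each has variance
$q^{-1}+(1-q^{-1})=1$, siblings have covariance $q^{-1}-q^{-1}=0$, and children of
different nodes are independent. As the $\Gamma_c$ are linear in the $G_c$, the
mixed moments of the actual $\Gamma_i$ at the leaves agree up to order $K$ with
those of independent standard normal variables.

For each leaf $i$, let the private variable $N_i$ consist of independent copies
$U_i$ and $V_i$ of $U$ and $V$, and an independent uniform variable $R_i$ on
$[0,1]$. Put $D_i:=1$ if $R_i\le(1+\alpha\Gamma_i)/2$, and $D_i:=-1$ otherwise. As
in \cite{CE3,Ra}, let $X_i:=V_i$ if $D_i=1$, and $X_i:=U_i$ otherwise. For each set
$I$ of leaves with $1\le|I|\le K$,
\[
 \E\prod_{i\in I}D_i=\alpha^{|I|}\,\E\prod_{i\in I}\Gamma_i=0\,.
\]
Thus the $D_i$ are $K$-tuplewise independent fair signs, and the $X_i$ are
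$K$-tuplewise independent copies of $W$, carried by edges of size $O_K(t^k)$.

Given the vertex variables, the $X_i$ are independent, with means $r\Gamma_i$ and
second moments $1+r'\Gamma_i$, where
\[
 r:=\alpha(\E V-\E U)/2\,,\qquad r':=\alpha(\E V^2-\E U^2)/2\,.
\]
Notice that $0<|r|\le\alpha\le1/4$. Since $K\ge4$, the average of the $\Gamma_i^2$
has mean $1$ and variance $2/n_t$. Together with \eqref{eq:Root}, this shows that
the average conditional variance of the $X_i$ tends in probability to $1-r^2$ as
$t\to\infty$. Each conditional distribution is bounded by twice the distribution of
$W$, so Lindeberg's condition holds uniformly in the vertex variables. Hence the
conditional characteristic function of $n_t^{-1/2}\sum_i(X_i-r\Gamma_i)$ tends in
probability to the characteristic function of $\sqrt{1-r^2}\,Z$. By
\eqref{eq:Root},
\begin{equation}
\label{eq:Lim}
 \frac1{\sqrt{n_t}}\sum_{i\text{ leaf}}X_i\xrightarrow[t\to\infty]{\mathrm{law}}
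 rG+\sqrt{1-r^2}\,Z\,,
\end{equation}
where $G$ has the distribution from Lemma~\ref{lm:Quad} and is independent of $Z$.
If this limit were normal, division of characteristic functions would show that
$G$ is standard normal. But $G$ is bounded.

Finally, concatenate independent blocks for $t=2,3,\ldots$ The resulting sequence
is $K$-tuplewise independent. As $n_2+\cdots+n_{t-1}=o(n_t)$, the sums $S_n$ at the
ends of the blocks also have the limit \eqref{eq:Lim}. An index $i$ in block
$t\ge3$ exceeds $n_{t-1}$, so $t^k\le2^k(\log i)^{k/(k+1)}$. This gives the bound
on $|e_i|$.
\end{proof}

\section{Estimation of correlations}
\label{sc:Cor}

We still owe the proof of Proposition~\ref{pr:Cor}. The idea is as follows. If many
orthogonal summands are correlated with a function of the variables on a set $C$,
their correlations must be cancelled through further common vertices. This leads to
an increasing chain of sets, along which the number of edges containing the set
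falls from about $n$ to almost none. The fall in one step is limited by the
dimension of a space of functions. Quadruplewise independence keeps this dimension
small, because it lets us freeze the older vertex variables without losing much
orthogonality.

Put $\varepsilon:=2^{-L}$, so that $(8d\ell)^d\le1/\varepsilon$. In particular,
$\varepsilon\le1/16$ and $2^{d+3}\le1/\varepsilon$. For a finite set $C$ of
vertices, let $n(C)$ be the number of indices $i\le n$ with $C\subseteq e_i$. Then
$\sum_Cn(C)\le2^dn$. An \emph{atom} of a set $B$ is an event which prescribes the
values of all $M_v$, $v\in B$. The only atom of $\emptyset$ is the sure event.

By quadruplewise independence, the products $X_iX_j$, $i<j$, are orthonormal. Let
\[
 r_i(B):=\sum_{F\text{ atom of }B}\ \sum_{j\ne i}\bigl(\E[\One_FX_iX_j]\bigr)^2\,.
\]
Bessel's inequality, applied to each $\One_F$, gives $\sum_ir_i(B)\le2$. Discard
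every index $i$ such that $r_i(B)>1/(\varepsilon^3n(B))$ for some
$B\subseteq e_i$. The number of discarded indices is at most
\begin{equation}
\label{eq:Disc}
 \sum_B2\varepsilon^3n(B)\le2^{d+1}\varepsilon^3n\le\varepsilon^2n/4\,.
\end{equation}
Let $J(C)$ be the set of remaining indices $i$ with $C\subseteq e_i$.

A \emph{state} is a triple $(B,F,C)$, where $B\subseteq C$, $n(C)>0$, $F$ is an atom
of $B$, and either $B=\emptyset$ or $n(C)\le\varepsilon^{11}n(B)$. Every state
satisfies
\begin{equation}
\label{eq:Orth}
 \sum_{i,j\in J(C),\ i\ne j}\bigl|\E[\One_FX_iX_j]\bigr|\le\varepsilon^4n(C)\,.
\end{equation}
Indeed, the sum vanishes if $B=\emptyset$. Otherwise, by the Cauchy--Schwarz
inequality, it is at most
\[
 n(C)\Bigl(\sum_{i\in J(C)}r_i(B)\Bigr)^{1/2}
 \le n(C)\Bigl(\frac{n(C)}{\varepsilon^3n(B)}\Bigr)^{1/2}\le\varepsilon^4n(C)\,.
\]
Define
\[
 \lambda(F,C):=\max_{|a_i|\le1}\Bigl\|\One_F\sum_{i\in J(C)}a_i\,\E_CX_i\Bigr\|_2\,,
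 \qquad w(F,C):=\frac{\lambda(F,C)^2}{n(C)}\,.
\]
Since the $X_i$ are orthonormal, $w(F,C)\le1$.

\begin{lemma}
\label{lm:Step}
Let $(B,F,C)$ be a state with $w(F,C)\ge\varepsilon^3/4$ and
$\lambda(F,C)^2\ge4/\varepsilon$, and put $R:=\ell^{|C\setminus B|}$. Then there is
a non-empty set $A$, disjoint from $C$, such that $n(C\cup A)>0$ and
\begin{equation}
\label{eq:Step}
 w(F,C\cup A)\ge\frac{w(F,C)}{(8d)^{|A|}}\,,\qquad
 \lambda(F,C\cup A)\ge\frac{\lambda(F,C)}{(8d)^{|A|}R}\,.
\end{equation}
\end{lemma}

\begin{proof}
Write $\lambda:=\lambda(F,C)$ and $y_i:=\One_F\,\E_CX_i$ for $i\in J(C)$. Then $y_i$
is the orthogonal projection of $X_i$ onto the space of functions of $M_v$,
$v\in C$, which vanish outside $F$. This space has dimension at most $R$. Letting
$\chi$ run over an orthonormal basis of it, we obtain
\begin{equation}
\label{eq:Dim}
 \sum_i\|y_i\|_2^2\le R\,,\qquad
 \sum_i\|y_i\|_2\le\sum_\chi\sum_i|\E(y_i\chi)|\le R\lambda\,,
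\end{equation}
the first by Bessel's inequality and the second by the definition of $\lambda$.

Choose coefficients $a_i$ at which $\lambda$ is attained. For $A$ disjoint from
$C$, put $z_A:=\sum_{i\in J(C\cup A)}a_iy_i$. Then $\|z_\emptyset\|_2=\lambda$. As
$\E_C$ is a contraction, $\|z_A\|_2\le\lambda(F,C\cup A)$. By
inclusion--exclusion,
\[
 \sum_A(-1)^{|A|}\|z_A\|_2^2
 =\sum_{i,j\in J(C):\ e_i\cap e_j=C}a_ia_j\,\E(y_iy_j)\,.
\]
The terms with $i=j$ contribute at most $R\le1/\varepsilon\le\lambda^2/4$. In the
other terms, $X_i$ and $X_j$ are conditionally independent given the variables on
$C$, so $\E(y_iy_j)=\E[\One_FX_iX_j]$. By \eqref{eq:Orth}, they contribute at most
$\varepsilon^4n(C)\le4\varepsilon\lambda^2\le\lambda^2/4$. Hence
\begin{equation}
\label{eq:Half}
 \sum_{A\ne\emptyset}\|z_A\|_2^2\ge\lambda^2/2\,.
\end{equation}

Only sets with $n(C\cup A)>0$ contribute to this sum, and each edge contains at
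most $d^r$ sets $A$ of size $r$. The sets which violate the first inequality in
\eqref{eq:Step} therefore contribute at most
\[
 \sum_{r\ge1}\frac{w(F,C)}{(8d)^r}\sum_{|A|=r}n(C\cup A)
 \le\lambda^2\sum_{r\ge1}8^{-r}=\frac{\lambda^2}7\,.
\]
By \eqref{eq:Dim}, those which violate the second one contribute at most
\[
 \sum_{r\ge1}\frac{\lambda}{(8d)^rR}\sum_{|A|=r}\|z_A\|_2
 \le\sum_{r\ge1}\frac{\lambda}{8^rR}\sum_i\|y_i\|_2\le\frac{\lambda^2}7\,.
\]
In view of \eqref{eq:Half}, some set violates neither.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:Cor}]
Suppose that the sum in the proposition exceeds $\varepsilon\sqrt n$. By
\eqref{eq:Disc} and the inequalities of Cauchy--Schwarz and Bessel, the discarded
indices contribute at most $\varepsilon\sqrt n/2$ to it.

We construct states $(B_m,F_m,C_m)$, writing $\lambda_m:=\lambda(F_m,C_m)$,
$w_m:=w(F_m,C_m)$ and $n_m:=n(C_m)$. Start with the given set $C_0$, with
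$B_0:=\emptyset$ and with the sure event $F_0$. Taking $a_i$ to be the sign of
$\E(X_i\psi)$, we see that $\lambda_0\ge\varepsilon\sqrt n/2$. Hence
\[
 w_0\ge\varepsilon^2/4\,,\qquad n_0\ge\lambda_0^2\ge\varepsilon^3n\,.
\]
As long as $\lambda_m^2\ge4/\varepsilon$, let $C_{m+1}:=C_m\cup A$ with $A$ from
Lemma~\ref{lm:Step}. Let $B_{m+1}$ be the largest of the sets $C_j$, $j\le m$, with
$n_{m+1}\le\varepsilon^{11}n_j$, or the empty set if there is none. Since the $n_m$
do not increase, $B_m\subseteq B_{m+1}$. The event $F_m$ splits into at most
$\ell^{|B_{m+1}\setminus B_m|}$ atoms of $B_{m+1}$. We can thus choose one of them,
$F_{m+1}$, with
\[
 \lambda(F_{m+1},C_{m+1})^2\ge\ell^{-|B_{m+1}\setminus B_m|}\,
 \lambda(F_m,C_{m+1})^2\,.
\]
All these sets have at most $d$ elements, so
$w_m\ge(8d\ell)^{-d}w_0\ge\varepsilon^3/4$ throughout, and the lemma remains
applicable. The construction stops at some $s\le d$, where
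\[
 n_s=\lambda_s^2/w_s\le16\varepsilon^{-4}\le\varepsilon^{-5}\,.
\]

For $j<p\le s$, multiplying the estimates for the individual steps gives
\[
 \lambda_p\ge\varepsilon\lambda_j\prod_{m=j}^{p-1}\ell^{-|C_m\setminus B_m|}\,.
\]
Moreover, $n_p\ge\lambda_p^2$ and $\lambda_j^2\ge\varepsilon^4n_j$. In terms of the
non-increasing sequence $u_m:=L^{-1}\log n_m$, we conclude that
\begin{equation}
\label{eq:Drop}
 u_j-u_p\le6+\frac{2\log\ell}L\sum_{m=j}^{p-1}|C_m\setminus B_m|\,.
\end{equation}
In particular, this sequence falls by at most $8$ in one step.

We claim that
\begin{equation}
\label{eq:Cost}
 u_i-u_p\ge27\quad\Longrightarrow\quad|C_p\setminus C_i|>\sqrt{L/\log\ell}\,.
\end{equation}
To see this, put $t:=|C_p\setminus C_i|$ and let $j$ be the first index with
$u_j\le u_i-11$. Then $u_j>u_i-19$, so $u_j-u_p>8$ and $i<j<p$. For $m\ge j$, we
have $n_m\le\varepsilon^{11}n_i$ and hence $B_m\supseteq C_i$. The sum in
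\eqref{eq:Drop} therefore has at most $t$ terms, each at most $t$. This gives
$8<6+2t^2L^{-1}\log\ell$, proving \eqref{eq:Cost}.

Now cut the chain into consecutive pieces, ending each piece as soon as $u_m$ has
fallen by at least $27$ from its value at the start of the piece. The fall is at
most $35$ on each complete piece and less than $27$ on the remainder. By
\eqref{eq:Cost}, there are at most $d\sqrt{(\log\ell)/L}$ complete pieces. Since
$u_0\ge L^{-1}\log n-3$ and $u_s\le5$,
\[
 \frac{\log n}L-8\le u_0-u_s\le35\,d\sqrt{\frac{\log\ell}L}+27\,.
\]
Thus $\log n\le35(L+d\sqrt{L\log\ell})$, contrary to the assumption.
\end{proof}

\end{document}
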